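# Allocating Human Oversight When AI Bias Is Sparse: The Sharp Asymptotic Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Lyu, and Tao (2026) allocate a human-labeling budget $B$ across $Q$ AI-assisted tasks with weights $w_q$, costs $c_q$, and rectification difficulties $A_q$. Their benchmark is a Neyman oracle with weighted squared error $(\sum_q\sqrt{w_qc_qA_q})^2/B$, which is the same whether or not the AI's task-level means are correct. We determine how far it can be beaten when those means are wrong on at most $k$ unidentified tasks. Suppose that observations are independent and sub-Gaussian, that weights, costs, and difficulties are bounded above and below, and that $k/Q\to0$ and $B/Q\to\infty$. Around every bounded or Gaussian unbiased portfolio with unclipped correction coefficients, the minimax risk over all adaptive policies and all estimators is

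$$
(\kappa+o(1))\,\frac{k\sum_q w_qc_qA_q}{B},\qquad 
\kappa=\max_{s>0}\Big(s^2+2s\sqrt{2/\pi}\Big)\Big(\Phi(-s)+\tfrac12e^{-s^2/2}\Big)\approx1.212 .
$$

A sequential audit comes arbitrarily close to this value without knowing $k$, the difficulties, or the coefficients. For large $Q$ and $B/Q$, it also stays within an arbitrarily small relative margin of the Neyman oracle, whatever the biases. In the Gaussian case, allocating on estimated variances alone loses a factor of order at least $\ln(Q/k)$, whichever estimator follows. The same constant is sharp for adaptive sensing of a sparse vector when the number of measurements greatly exceeds the dimension.

## 1. Introduction

An AI system that scores a large pool of cases gives an analyst two things. Its case-level predictions can reduce the noise in human labels. Its pool average is also a free estimate of the quantity of interest. That estimate may be right on many tasks and badly wrong on others, and only human labels can tell which.

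Ye, Lyu, and Tao (2026) study how to spend such labels when the first resource is used through tuned prediction-powered inference (PPI++). Their policy, TRD-UCB, learns the residual variance $A_q$ of each task. Its allocation objective comes within $O(\ln B/B^2)$ of the Neyman oracle, so little remains to be gained against that benchmark.

The benchmark, however, does not use the second resource. Adding a constant to every AI prediction for a task changes neither $A_q$, nor the PPI++ estimate, nor any decision of TRD-UCB. A task on which the AI average is correct receives as much oversight as an otherwise identical task on which it is far off.

We therefore ask: *if the AI average is wrong on only a few tasks, and nobody knows which, how small can the estimation error be?*

In the regime of the abstract, each biased task costs about $1.212\sum_qw_qc_qA_q/B$ in the worst case, and the unbiased tasks together cost a negligible amount. Table 1 compares the leading terms for identical tasks.

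**Table 1.** Leading worst-case risk with Gaussian residuals, $w_q=c_q=1$, $A_q=A$, and at most $k$ biased tasks, as $k/Q\to0$ and $B/Q\to\infty$.

| Allocation | Estimator | Risk, in units of $AQ/B$ | Source |
|---|---|---|---|
| Neyman oracle | PPI++ | $Q$ | Ye et al. (2026) |
| Neyman oracle | Best possible | $2k\ln(Q/k)$ | Donoho et al. (1992) |
| Any variance-based policy | Best possible | At least $\frac12k\ln(Q/k)$ | Theorem 3 |
| Best possible | Best possible | $\kappa k\approx1.212\,k$ | Theorem 2 |

**Our contributions.** First, we give a policy that audits each task sequentially and accepts the AI average once the cumulative residual enters a wedge. Its nominal counts are proportional to $w_qA_q$, in place of Neyman's $\sqrt{w_qA_q/c_q}$. It satisfies an oracle inequality with no logarithmic factor, which also covers AI averages that are only approximately right. When bias is widespread, it reverts to Neyman allocation (Theorem 1).

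Second, we prove a lower bound with the same constant for all policies and estimators (Theorem 2). The usual Kullback–Leibler argument gives only $2/e\approx0.736$, because it does not charge for the unknown sign of the bias. We obtain $\kappa$ by solving the two-sided stopping problem in closed form. The proof also covers arbitrary adaptive linear measurements in Gaussian noise (Corollary 1).

Third, we show that in the Gaussian case a better estimator cannot make variance-based allocation rate-optimal (Theorem 3). This applies to TRD-UCB and to its Thompson-sampling and $\varepsilon$-greedy variants.

### 1.1. Related Literature

**Label allocation and prediction-powered inference.** The model and the use of rectification difficulty follow Ye et al. (2026), who build on PPI++ (Angelopoulos et al. 2023) and on adaptive Neyman allocation (Carpentier et al. 2015, Aznag et al. 2025). Li and Ignatiadis (2025) shrink task-level estimates toward the AI means, taking the label counts as given. Emmenegger et al. (2026) share a recalibration across tasks. Rosenman and Hunter (2026) adapt an experimental design to the risk of shrinkage estimators. We optimize jointly over allocation and estimation.

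**Sparse estimation and adaptive sensing.** The logarithmic price under equal fixed counts is due to Donoho et al. (1992). The idea of discarding apparently null coordinates to concentrate on the rest underlies distilled sensing (Haupt et al. 2011) and sequential support recovery (Malloy and Nowak 2014). The closest lower bound is that of Arias-Castro et al. (2013). They show that adaptive sensing incurs squared error of order at least $kQ/B$, with constant $4/27$ under a Bernoulli prior. Changing measure from a null coordinate is also used by Castro (2014). We are not aware of an earlier sharp constant for squared error, even with identical tasks and known variance.

**Two-sided sequential tests.** Wedge-shaped acceptance regions are classical (Sobel and Wald 1949, Armitage 1950, Billard and Vagholkar 1969). Lorden (1977) proves near-optimality of combined likelihood-ratio tests as error probabilities vanish. Our least favorable bias is missed about 40% of the time, so we need an exact tradeoff between sampling time and miss probability. We prove it by the standard verification method of optimal stopping.

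**Organization of the paper.** Section 2 sets up the problem. Section 3 presents the policy and its guarantee, and Section 4 gives the lower bounds. Section 5 concludes. Complete proofs are in the Supplementary Appendix.

## 2. Problem Formulation

Section 2.1 describes the sampling model, Section 2.2 separates difficulty from bias, and Section 2.3 defines the minimax risk.

### 2.1. Human-Validation Setting

A *portfolio* $P$ specifies, for each task $q\in\{1,\dots,Q\}$, the joint law of a human label $Y_q$ and an AI prediction $S_q$. The target is $\theta_q=\mathrm E Y_q$. The AI mean $\mu_q=\mathrm ES_q$ is known from a large unlabeled pool.

Paying $c_q$ yields a new pair $(Y_q,S_q)$, independent of all earlier pairs. A *policy* $\pi$ chooses tasks sequentially, possibly at random, and spends at most $B$ on every sample path. It then reports estimates $\hat\theta_q$, which may be arbitrary functions of the data. Its risk is

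$$
\mathcal R(\pi,P)=\sum_q w_q\,\mathrm E(\hat\theta_q-\theta_q)^2 .
$$

This is the error of the reported estimates, including any effect of adaptive sampling. We write $m=B/Q$.

### 2.2. Rectification Difficulty and AI Bias

The difficulty and the bias of task $q$ are

$$
A_q=\min_{\lambda\in[0,1]}\operatorname{Var}(Y_q-\lambda S_q),\qquad \delta_q=\theta_q-\mu_q ,
$$

and $\lambda_q^*$ denotes a minimizing coefficient. Zero bias does not require accurate case-level predictions. For example, if $S_q$ is a fair binary verdict that the human reverses independently with probability $0.1$, then $\delta_q=0$, $\lambda_q^*=0.8$, and $A_q=0.09$.

**Assumption 1.** For every $q$, each of $\xi=Y_q-\theta_q$ and $\xi=S_q-\mu_q$ satisfies $\mathrm Ee^{z\xi}\le e^{z^2/2}$ for all real $z$.

**Assumption 2.** For a known constant $a\in(0,1)$, we have $w_q,c_q\in[a,1]$ and $A_q\ge a$ for all $q$.

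After rescaling, Assumption 1 includes the bounded model of Ye et al. (2026). It implies $A_q\le1$. Define

$$
\Lambda=\sum_q\sqrt{w_qc_qA_q},\qquad D=\sum_qw_qc_qA_q,\qquad k_{\rm eff}=\sum_q\min\{m\delta_q^2,1\}.
$$

The Neyman benchmark is $\Lambda^2/B$. We have $\Lambda^2\ge a^3Q^2$ and $a^3Q\le D\le Q$. The effective number of biased tasks, $k_{\rm eff}$, is at most the number of nonzero $\delta_q$.

### 2.3. Sparse Bias and Minimax Risk

A *reference portfolio* $P^\circ$ satisfies Assumptions 1–2, has $\delta_q=0$ for all $q$, and is of one of two types:

- *Bounded:* every pair lies in $[0,1]^2$, and $\operatorname{Cov}(Y_q-\lambda_q^*S_q,S_q)=0$.
- *Gaussian:* every residual $Y_q-\lambda_q^*S_q$ is normal and independent of $S_q$.

The covariance condition says that restricting the coefficient to $[0,1]$ loses nothing.

For $k\ge1$, let $\mathcal P_k$ consist of the portfolios that satisfy Assumption 1, differ from $P^\circ$ on at most $k$ tasks, have the same AI means, and have difficulties within a factor $1\pm m^{-1/4}$ of those of $P^\circ$. The biases of the altered tasks are unrestricted. The minimax risk is

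$$
\mathcal R_k^*=\inf_\pi\sup_{P\in\mathcal P_k}\mathcal R(\pi,P),
$$

where the policy may know both $P^\circ$ and $k$.

## 3. Algorithm Design and Risk Analysis

We first describe the audit with known difficulties in continuous time. We then give the implementable policy and its guarantee.

### 3.1. Known Difficulties: The Clearing Wedge

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put

$$
T(s)=s^2+2s\sqrt{2/\pi},\qquad \beta(s)=\Phi(-s)+\tfrac12e^{-s^2/2},\qquad \gamma(s)=\tfrac14e^{-s^2/2}.
$$

Differentiation gives $\beta'=-\gamma T'$, so $(T\beta)'=T'(\beta-\gamma T)$. The ratio $\beta/\gamma=2+4e^{s^2/2}\Phi(-s)$ decreases from $4$, while $T$ increases from $0$ to infinity. Hence $T\beta$ has a unique maximizer, and it lies below $3/2$ because $T(3/2)>4$.

From now on, $s,T,\beta,\gamma$ denote the values at this maximizer. Thus

$$
\beta=\gamma T,\qquad\kappa=T\beta, \tag{1}
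$$

with $s\approx1.107$, $T\approx2.990$, and $\beta\approx0.405$. The *clearing wedge* is

$$
\mathcal W=\{(t,x):\ |x|\le (t-s^2)/2\}.
$$

**Lemma 1.** *Let $W$ be standard Brownian motion, and let $\tau$ be the first time that $(t,W_t+ut)\in\mathcal W$. If $u=0$, then $\mathrm E\tau=T$. Moreover,*

$$
\max_{u\in\mathbb R}u^2\,\mathrm P_u(\tau<\infty)=\beta ,
$$

*and the maximum is attained at $u=\pm1$.*

The lemma motivates the allocation. Scale time so that an unbiased task is cleared after $n_q$ labels on average. Wrongly clearing that task then has expected loss at most $\kappa w_qA_q/n_q$. The few biases may fall wherever this loss is largest, so we equalize it across tasks. This gives $n_q=Bw_qA_q/D$ and a loss of $\kappa D/B$ per biased task.

### 3.2. Algorithm Description

The policy has a slack parameter $\eta$ and a screening threshold $\epsilon$. Every phase uses fresh pairs.

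**Algorithm 1 (Wedge audit).**

1. **Pilot.** Acquire $\lfloor\eta m\rfloor$ pairs per task. Let $\hat\lambda_q$ minimize the sample variance of $Y_q-\lambda S_q$ over $[0,1]$, and let $\hat A_q$ be the minimum value projected onto $[a,1]$. Form $\hat\Lambda$ and $\hat D$ from the $\hat A_q$. For each later pair, compute
$$Z_{q,i}=Y_{q,i}-\mu_q-\hat\lambda_q(S_{q,i}-\mu_q).$$

2. **Screen.** Draw $r=\lceil\sqrt Q\rceil$ tasks uniformly with replacement. For draw $j$, acquire $\lfloor\eta B/r\rfloor$ labels, and let $\bar\delta_j$ be their average minus that task's AI mean. If $r^{-1}\sum_j\min\{m\bar\delta_j^2,1\}\le2\epsilon$, go to Phase 4.

3. **Neyman branch.** Acquire $\lfloor(1-2\eta)B\sqrt{w_q\hat A_q/c_q}/\hat\Lambda\rfloor$ pairs for each task $q$. Report the PPI++ estimates $\mu_q+\bar Z_q$ and stop.

4. **Audit.** Set $\hat n_q=(1-7\eta)Bw_q\hat A_q/\hat D$ and $h_q=\sqrt{T/\hat n_q}$. In each round, acquire one pair for every uncleared task. Clear task $q$ at the first $n$ for which
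$$\Big(h_q^2n,\ h_q\hat A_q^{-1/2}\sum_{i\le n}Z_{q,i}\Big)\in\mathcal W .$$
End the audit when all tasks are cleared, or when another round would take its cost above $(1-3\eta)B$.

5. **Report.** Report $\mu_q$ for each cleared task. Let $\mathcal U$ be the set of uncleared tasks. For each $q\in\mathcal U$, acquire $\lfloor\eta B/|\mathcal U|\rfloor$ pairs and report $\mu_q+\bar Z_q$ from these pairs.

Since $c_q\le1$, both branches spend at most $B$.

### 3.3. Risk Analysis

**Theorem 1.** *There is a constant $C$, depending only on $a$, with the following property. For every $\eta\in(0,1/10]$, there are $\epsilon>0$ and $M<\infty$, depending only on $a$ and $\eta$, such that whenever $Q\ge M$ and $B/Q\ge M$, Algorithm 1 satisfies the following on every portfolio obeying Assumptions 1–2.*

*(i) Whatever the biases, $\mathcal R\le(1+C\eta)\Lambda^2/B$.*

*(ii) If $k_{\rm eff}\le\epsilon Q$, then*

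$$
\mathcal R\le(1+C\eta)\sum_q\min\Big\{w_q\delta_q^2,\ \frac{\kappa D}{B}\Big\}+\frac1B .
$$

The proof, in Appendix EC.2, has three steps.

*Step I: From Brownian motion to labels.* We transfer Lemma 1 to random walks with estimated variance, uniformly in the drift.

*Step II: Risk of the audit.* Tasks with small bias fit within their share of the budget, except with exponentially small probability. The budget constraint then keeps the number of uncleared tasks within a constant multiple of $k_{\rm eff}$. A small reserve estimates them accurately.

*Step III: Choosing the branch.* The screen distinguishes $k_{\rm eff}\le\epsilon Q$ from $k_{\rm eff}>3\epsilon Q$. Between these thresholds, both branches satisfy (i).

## 4. Lower Bounds

Throughout this section, $a$ is fixed and $D$ is evaluated at the reference portfolio. The limits are uniform over reference portfolios.

### 4.1. All Policies and Estimators

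**Theorem 2.** *Let $P^\circ$ be a bounded or Gaussian reference portfolio. If $k\ge1$, $k/Q\to0$, and $B/Q\to\infty$, then*

$$
\mathcal R_k^*=(\kappa+o(1))\,\frac{kD}{B}.
$$

No relation between the two limits is required, and $k$ may stay fixed. Algorithm 1 uses neither $k$ nor $P^\circ$, so knowing them does not improve the leading constant.

The proof, in Appendix EC.3, places biases of random sign on tasks drawn with probabilities $w_qc_qA_q/D$. A policy with small risk must report nearly $\mu_q$ on almost all unbiased tasks. An explicit potential function shows that it then misses a biased task with average probability at least $\beta-o(1)$.

### 4.2. Variance-Based Policies

Call a policy *level-blind* if, given its random seed, its acquisitions do not change when a constant is added to all human labels of one task. Its final estimator is unrestricted. Every fixed allocation is level-blind. So are the three TRD policies of Ye et al. (2026), whose acquisitions depend on the labels only through centered second moments.

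**Theorem 3.** *Let $P^\circ$ be a Gaussian reference portfolio. If $k\ge1$ and $k/Q\to0$, then every level-blind policy satisfies*

$$
\sup_{P\in\mathcal P_k}\mathcal R(\pi,P)\ge\Big(\frac12-o(1)\Big)\ln\frac Qk\cdot\frac{kD}{B}.
$$

### 4.3. Beyond Single-Task Labels: Linear Measurements

In the model of Arias-Castro et al. (2013), one observes $y_i=\langle v_i,\delta\rangle+z_i$ for $i=1,\dots,B$. The $z_i$ are independent standard normals, and the vectors $v_i\in\mathbb R^Q$ are chosen adaptively with $\|v_i\|_2\le1$.

**Corollary 1.** *If $k\ge1$ and $k/Q\to0$, then, uniformly in $B\ge1$,*

$$
\inf\ \sup_{\|\delta\|_0\le k}\mathrm E\|\hat\delta-\delta\|_2^2\ \ge\ (\kappa-o(1))\frac{kQ}{B},
$$

*where the infimum is over all sensing strategies and estimators. If also $B/Q\to\infty$, the left side equals $(\kappa+o(1))kQ/B$.*

## 5. Conclusion

Rectification difficulty determines how many labels a task needs for a given precision. It does not reveal whether the AI average needs correcting. Under sparse bias, acting on that distinction improves on the Neyman benchmark by a factor of order $Q/k$, and Theorem 2 gives the exact leading limit of the improvement.

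These results are asymptotic. The constants $M$ and $\epsilon$ come from a compactness argument. We make no claim about performance on the 68-question survey of Ye et al. (2026), or that bias is sparse there. Theorem 1(i) matches their benchmark to first order and does not reproduce their second-order allocation guarantee. We also leave open the exact risk when a fixed fraction of tasks is biased, or when the policy may choose which cases to label.

## References

Angelopoulos AN, Duchi JC, Zrnic T (2023) PPI++: Efficient prediction-powered inference. arXiv:2311.01453.

Arias-Castro E, Candès EJ, Davenport MA (2013) On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* 59:472–481.

Armitage P (1950) Sequential analysis with more than two alternative hypotheses, and its relation to discriminant function analysis. *J. Roy. Statist. Soc. B* 12:137–144.

Aznag A, Cummings R, Elmachtoub AN (2025) An active learning framework for multi-group mean estimation. arXiv:2505.14882.

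Billard L, Vagholkar MK (1969) A sequential procedure for testing a null hypothesis against a two-sided alternative hypothesis. *J. Roy. Statist. Soc. B* 31:285–294.

Carpentier A, Munos R, Antos A (2015) Adaptive strategy for stratified Monte Carlo sampling. *J. Mach. Learn. Res.* 16:2231–2271.

Castro RM (2014) Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* 20:2217–2246.

Donoho DL, Johnstone IM, Hoch JC, Stern AS (1992) Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. B* 54:41–81.

Emmenegger N, Stahler E, Podimata C (2026) Prediction-powered inference across many tasks for AI evaluation & social science research. arXiv:2605.29249.

Haupt J, Castro RM, Nowak R (2011) Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory* 57:6222–6235.

Li S, Ignatiadis N (2025) Prediction-powered adaptive shrinkage estimation. *Proc. ICML*.

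Malloy ML, Nowak RD (2014) Sequential testing for sparse recovery. *IEEE Trans. Inform. Theory* 60:7862–7873.

Rosenman ETR, Hunter KB (2026) Adaptive experimental design using shrinkage estimators. arXiv:2602.07404.

Sobel M, Wald A (1949) A sequential decision procedure for choosing one of three hypotheses concerning the unknown mean of a normal distribution. *Ann. Math. Statist.* 20:502–522.

Ye Z, Lyu J, Tao R (2026) Allocating human oversight in AI-enabled analytics. arXiv:2604.12497.

# Supplementary Appendix

## EC.1. Proof of Lemma 1

The path cannot enter $\mathcal W$ before time $s^2$. Suppose it is at $x>0$ at that time. Its height above the upper edge is then a Brownian motion with drift $u-\frac12$. For $u=0$, this height reaches zero after expected time $2x$. By symmetry,

$$\mathrm E\tau=s^2+2\mathrm E|W_{s^2}|=T.$$

Let $G(u)=\mathrm P_u(\tau<\infty)$, an even function, and take $u\ge\frac12$. From $x\le0$, the path almost surely reaches zero and therefore meets the wedge. From $x>0$, it meets the wedge with probability $e^{-(2u-1)x}$. Integrating over $x\sim N(us^2,s^2)$ gives

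$$
G(u)=\Phi(-us)+e^{-(2u-1)s^2/2}\,\Phi((1-u)s).
$$

The Mills ratio $J(z)=\Phi(-z)/\phi(z)=\int_0^\infty e^{-zy-y^2/2}\,dy$ is positive and decreasing. Write $J_1=J(us)$ and $J_2=J((u-1)s)$. Then

$$
G=\phi(us)(J_1+J_2),\qquad -G'=s\phi(us)(2+sJ_2),\qquad 
-\frac{G'}{G}=s\Big(s+\frac{2-sJ_1}{J_1+J_2}\Big).
$$

Since $sJ_1\le\frac32\sqrt{\pi/2}<2$, the last fraction has a positive increasing numerator and a positive decreasing denominator. Thus $\ln(u^2G(u))$ is concave on $[\frac12,\infty)$.

At $u=1$, we have $G=\beta$ and, by (1),

$$-G'=2s\phi(s)+\tfrac12s^2e^{-s^2/2}=2\gamma T=2\beta.$$

So $u=1$ maximizes $u^2G(u)$ on $[\frac12,\infty)$. Because $G(\frac12)=1$, this also gives $\beta\ge\frac14$, which covers $|u|\le\frac12$. ∎

## EC.2. Proof of Theorem 1

Outside Lemma EC.1, constants $C$ depend only on $a$, and constants $C_\eta,c_\eta>0$ may also depend on $\eta$. We choose $\epsilon$ after $\eta$, and $M$ last.

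### EC.2.1. Step I: From Brownian Motion to Labels

**Lemma EC.1.** *Let $X_i$ be i.i.d. with $\mathrm Ee^{zX_i}\le e^{Kz^2/2}$ for all $z$. For $0<h\le1$, put $t_n=h^2n$ and $\xi_n=h\sum_{i\le n}X_i$. Let $\tau$ be the first $t_n$ with $(t_n,ut_n+\xi_n)\in\mathcal W$. There is a constant $C_K$ such that:*

*(a) $u^2\,\mathrm P(\tau<\infty)\le C_K$ for all $u$.*

*(b) If $|u|\le\frac14$, then $\mathrm P(\tau>t)\le C_Ke^{-t/C_K}$ for all $t\ge0$.*

*(c) For every $\eta>0$ there is $\rho=\rho(K,\eta)\in(0,\frac14]$ with the following property. If $h\le\rho$ and $|\operatorname{Var}X_i-1|\le\rho$, then $u^2\,\mathrm P(\tau<\infty)\le(1+\eta)\beta$ for all $u$, and $\mathrm E\tau\le(1+\eta)T$ for $|u|\le\rho$.*

*Proof.* By symmetry, take $u\ge0$. The maximal inequality for the supermartingale $\exp(-z\xi_n-Kz^2t_n/2)$, with $z=2d/K$, gives

$$\mathrm P(\exists n:-\xi_n\ge b+dt_n)\le e^{-2bd/K}\qquad(b,d>0).$$

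If $u>\frac12$, clearing at a time $t_n\ge t$ requires $-\xi_n\ge(u-\frac12)t_n\ge\frac12(u-\frac12)(t+t_n)$. Hence

$$
\mathrm P(t\le\tau<\infty)\le\exp\{-(u-\tfrac12)^2t/(2K)\}. \tag{EC.1}
$$

Since $\tau\ge s^2$, taking $t=s^2$ proves (a).

If $u\le\frac14$ and $t_n\ge4s^2$, then $\tau>t_n$ implies $|\xi_n|>t_n/8$. This has probability at most $2e^{-t_n/(128K)}$. The grid spacing is at most one, so (b) follows.

For (c), consider any sequence with $h\to0$, $\operatorname{Var}X_i\to1$, and $u\to u_\infty\in[0,\infty]$. By compactness, it suffices to show that $\limsup u^2\mathrm P(\tau<\infty)\le\beta$, and that $\mathrm E\tau\to T$ when $u_\infty=0$. The case $u_\infty=\infty$ follows from (EC.1).

Otherwise, apply Donsker's theorem for triangular arrays, which is valid because third moments are uniformly bounded. By Skorokhod representation, we may assume that the interpolated walks converge locally uniformly to $W_t+u_\infty t$ almost surely. The wedge is closed, and the limit path almost surely enters its interior immediately after first touching it. Therefore $\tau$ converges almost surely, in $[0,\infty]$, to the Brownian clearing time.

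If $u_\infty=0$, part (b) gives uniform integrability, so $\mathrm E\tau\to T$. If $u_\infty\le\frac12$, the probability claim follows from $\beta\ge\frac14$. If $u_\infty>\frac12$, then $\limsup\mathrm P(\tau\le t)\le G(u_\infty)$ for every $t$. Bound the remaining probability by (EC.1), let $t\to\infty$, and apply Lemma 1. ∎

We next control the pilot, using the uniform-in-$\lambda$ comparison of Ye et al. (2026). Let $e_q$ be the largest absolute error over $\lambda\in[0,1]$ in the sample variance of $Y_q-\lambda S_q$. This variance is a quadratic in $\lambda$ whose coefficients are sample second moments, so $\mathrm Ee_q\le C/\sqrt{\eta m}$. Let $\sigma_q^2$ be the variance of $Z_{q,i}$ given the pilot. Comparing the empirical and population minima gives

$$
|\hat A_q-A_q|\le e_q,\qquad 0\le \sigma_q^2-A_q\le2e_q,\qquad \sigma_q^2\le4. \tag{EC.2}
$$

Given the pilot, the audit of task $q$ has the form of Lemma EC.1, with $K=4/a$ and drift $u_q=\delta_q/(h_q\hat A_q^{1/2})$. For a constant $C_1\ge1$ depending only on $a$,

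$$
\frac1{C_1m}\le h_q^2\le\frac{C_1}m,\qquad u_q^2\le C_1m\delta_q^2,\qquad 
w_q\delta_q^2=u_q^2\,\frac{T\hat D}{(1-7\eta)B}. \tag{EC.3}
$$

Take $\rho$ from Lemma EC.1(c), and take $M$ large enough that $h_q\le\rho$. Call a task *ill-fitted* if $|\sigma_q^2/\hat A_q-1|>\rho$. These events are independent across tasks. By (EC.2), their probabilities tend to zero uniformly as $m\to\infty$, and $\mathrm E\hat D/D\to1$.

### EC.2.2. Step II: Risk of the Audit

Let $\mathcal R_{\rm aud}$ be the risk if the audit branch is always taken. Let $N_q$ be the number of labels needed to clear task $q$ on an unlimited stream, with $N_q=\infty$ if it is never cleared. Each uncleared task receives at least $\eta B/(2|\mathcal U|)$ fresh pairs in Phase 5. Therefore

$$
\mathcal R_{\rm aud}\le\sum_qw_q\delta_q^2\,\mathrm P(N_q<\infty)+\frac{8\,\mathrm E|\mathcal U|^2}{\eta B}. \tag{EC.4}
$$

*Cleared tasks.* By (EC.3) and Lemma EC.1(a),(c), for large $M$,

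$$
w_q\delta_q^2\,\mathrm P(N_q<\infty)
\le\frac{(1+\eta)\kappa\,\mathrm E\hat D}{(1-7\eta)B}+\frac Cm\,\mathrm P(q\text{ ill-fitted})
\le(1+C\eta)\frac{\kappa D}B .
$$

The left side is also at most $w_q\delta_q^2$. So the sum in (EC.4) is at most $(1+C\eta)\Psi$, where

$$
\Psi=\sum_q\min\{w_q\delta_q^2,\kappa D/B\},\qquad a^3\,\frac{k_{\rm eff}}m\le\Psi\le\kappa\,\frac{k_{\rm eff}}m . \tag{EC.5}
$$

In particular, $\mathcal R_{\rm aud}\le C_\eta Q^2/B$ on every portfolio.

*Uncleared tasks.* Let $\mathcal B=\{q:C_1m\delta_q^2>\rho^2\}$, so that $|\mathcal B|\le C_1k_{\rm eff}/\rho^2$. For $q\notin\mathcal B$, we have $|u_q|\le\rho$. Given the pilot, the variables $N_q/m$ for these tasks are independent, with uniformly exponential tails by Lemma EC.1(b). The conditional mean of $N_q$ is always at most $Cm$, and it is at most $(1+\eta)\hat n_q$ unless $q$ is ill-fitted.

By Hoeffding's inequality, at most $\eta Q/C$ tasks are ill-fitted, except with probability $e^{-c_\eta Q}$. For such a pilot,

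$$
\mathrm E\Big[\sum_{q\notin\mathcal B}c_qN_q\ \Big|\ \text{pilot}\Big]\le(1+\eta)(1-7\eta)B+\eta B\le(1-5\eta)B .
$$

Bernstein's inequality then shows that, except with probability $C_\eta e^{-c_\eta Q}$,

$$
\sum_{q\notin\mathcal B}c_qN_q\le(1-4\eta)B. \tag{EC.6}
$$

Suppose (EC.6) holds and the audit ends after $j$ rounds with $\mathcal U\ne\emptyset$. The stopping rule gives $\sum_qc_q\min\{N_q,j+1\}>(1-3\eta)B$, so $|\mathcal B|(j+1)>\eta B$. Each uncleared task has received $j$ labels, so $|\mathcal U|(j+1)\le B/a+Q\le2B/a$. Dividing these inequalities yields

$$|\mathcal U|\le\frac{2|\mathcal B|}{a\eta}.$$

The last term of (EC.4) is therefore at most $C_\eta(k_{\rm eff}^2+Q^2e^{-c_\eta Q})/B$. If $k_{\rm eff}\le3\epsilon Q$, then (EC.5) gives $k_{\rm eff}^2/B\le3\epsilon\Psi/a^3$. Choosing $\epsilon$ small and then $M$ large, we obtain

$$
\mathcal R_{\rm aud}\le(1+C\eta)\Psi+\frac1{2B}\qquad\text{whenever }k_{\rm eff}\le3\epsilon Q. \tag{EC.7}
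$$

In this range, $\Psi\le3\kappa\epsilon Q^2/B$. We may therefore also choose $\epsilon$ and $M$ so that the right side of (EC.7) is at most $\Lambda^2/B$.

### EC.2.3. Step III: Choosing the Branch

Given the pilot, the risk of the Neyman branch is at most

$$
\frac{1+C/m}{(1-2\eta)B}\ \hat\Lambda\ \sum_q\sqrt{w_qc_q}\,\frac{\sigma_q^2}{\hat A_q^{1/2}} .
$$

Both $\hat\Lambda$ and the sum are at most $CQ$. By (EC.2), each differs from $\Lambda$ by at most $CQ/\sqrt{\eta m}$ in mean absolute value. Hence the unconditional risk of this branch satisfies $\mathcal R_{\rm Ney}\le(1+C\eta)\Lambda^2/B$ for large $M$.

The screening statistic averages $r$ i.i.d. variables in $[0,1]$. Since $x\mapsto\min\{x^2,1\}$ is 2-Lipschitz, its mean differs from $k_{\rm eff}/Q$ by at most

$$2\sqrt{m/\lfloor\eta B/r\rfloor}\le C_\eta Q^{-1/4}\le\epsilon/2.$$

By Hoeffding's inequality, the statistic is within $\epsilon$ of $k_{\rm eff}/Q$, except with probability $2e^{-\epsilon^2\sqrt Q/2}$.

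The screen is independent of the other phases. Thus $\mathcal R=p\,\mathcal R_{\rm aud}+(1-p)\mathcal R_{\rm Ney}$, where $p$ is the probability of auditing. Both branch risks are at most $C_\eta Q^2/B$, so a screening error contributes at most $1/(2B)$ for large $M$.

If $k_{\rm eff}\le\epsilon Q$, an accurate screen selects the audit, and (EC.7) proves (ii). For (i), both branches satisfy the bound when $k_{\rm eff}\le3\epsilon Q$. Otherwise an accurate screen selects the Neyman branch, and $1/(2B)\le\eta\Lambda^2/B$ for large $M$. ∎

## EC.3. Proof of Theorem 2

For the upper bound, apply Theorem 1(ii) with $a/2$ in place of $a$. Every $P\in\mathcal P_k$ has $k_{\rm eff}\le k$, and its value of $D$ is $1+o(1)$ times the reference value. Also $1/B=o(kD/B)$, because $Q\to\infty$. Letting $\eta\downarrow0$ gives $\mathcal R_k^*\le(\kappa+o(1))kD/B$. The lower bound takes three steps.

### EC.3.1. Step I: Reduction to Missed Biases

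Fix $\zeta\in(0,1)$. We use a scale $H$, equal to $T$ here and to $\ln(Q/k)$ in Appendix EC.4. With all difficulties evaluated at $P^\circ$, redefine

$$
p_q=\frac{w_qc_qA_q}{D}\le\frac1{a^3Q},\qquad h_q^2=\frac{HD}{Bw_qA_q},\qquad b_q=h_q\sqrt{A_q}.
$$

Then $w_qb_q^2=HD/B$. Under $P^\circ$, the standardized residual

$$X_q=\frac{Y_q-\mu_q-\lambda_q^*(S_q-\mu_q)}{\sqrt{A_q}}$$

has mean zero and variance one, and it is uncorrelated with $S_q$.

We give task $q$ bias $\pm b_q$ as follows.

- In the Gaussian case, add $\pm b_q$ to $Y_q$. The difficulty is unchanged.
- In the bounded case, multiply the reference law by the density $1\pm h_qX_q$. Here $|X_q|\le K:=2/\sqrt a$ and $h_q=O(m^{-1/2})$, so eventually $Kh_q\le\min\{\frac12,m^{-1/4}\}$. The AI mean is unchanged, and the human mean moves by $\pm b_q$. Every variance, and hence the difficulty, changes by a factor between $1-Kh_q$ and $1+Kh_q$.

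Perturbing at most $k$ tasks in this way gives a member of $\mathcal P_k$.

Fix a policy with worst-case risk $R$. We may assume $R\le kHD/B$, since otherwise the desired bound already holds. Draw $k$ tasks independently from $(p_q)$, each with an independent uniform sign. Perturb those tasks that are drawn exactly once.

Condition on the first $k-1$ draws and their signs. Let $\mathrm P_0$ be the law of the policy's run under the portfolio that the same rule builds from these draws. Let $F$ be the set of tasks not yet drawn. For $q\in F$, let $\mathrm P_q^\pm$ be the law when task $q$ is also perturbed. Define

$$
\mathcal M_q=\{|\hat\theta_q-\mu_q|\le\zeta b_q\},\qquad 
\bar\beta=\sum_{q\in F}p_q\,\frac{\mathrm P_q^+(\mathcal M_q)+\mathrm P_q^-(\mathcal M_q)}2 .
$$

On $\mathcal M_q$, a perturbed task has loss at least $(1-\zeta)^2HD/B$. By exchangeability of the $k$ draws,

$$
R\ge(1-\zeta)^2\,\frac{kHD}B\,\mathrm E\bar\beta . \tag{EC.8}
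$$

Let $n_q$ be the policy's final count for task $q$, and put $\bar t_q=h_q^2\,\mathrm E_0n_q$. For every value of the first $k-1$ draws,

$$
\sum_{q\in F}p_q\ge1-\frac k{a^3Q},\qquad 
\sum_{q\in F}p_q\bar t_q\le H,\qquad 
\sum_{q\in F}p_q\,\mathrm P_0(\mathcal M_q^c)\le\frac k{a^3\zeta^2Q}. \tag{EC.9}
$$

The second inequality is the budget constraint, because $p_qh_q^2=Hc_q/B$. For the third, each event $\mathcal M_q^c$ costs at least $\zeta^2HD/B$ under $\mathrm P_0$, whose total risk is at most $kHD/B$.

### EC.3.2. Step II: The Tradeoff Between Sampling Time and Misses

Write $g(t,x)=e^{-t/2}\cosh x$. This is the average likelihood ratio of Brownian drifts $\pm1$ against drift zero.

**Lemma EC.2.** *For each $\zeta\in(0,1)$ there is $C_\zeta$ such that the following holds. Let $X_1,\dots,X_n$ be adapted, each with conditional mean zero and conditional variance one. Let $d_1,\dots,d_n$ be bounded and predictable. Put*

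$$t=\sum_id_i^2,\qquad x=\sum_id_iX_i,\qquad \bar t=\mathrm Et.$$

*Suppose that one of these conditions holds:*

*(a) $|X_i|\le K$ and $|d_i|\le h\le1$. In this case set $\omega=C_\zeta K^3h$.*

*(b) Each $X_i$ is conditionally standard normal. In this case set $\omega=0$.*

*Then every event $\mathcal A$ satisfies*

$$
\mathrm E[g(t,x)\mathbf 1_{\mathcal A}]\ \ge\ 2\beta-\zeta-(\gamma+\omega)\bar t-C_\zeta\sqrt{(1+\bar t)\,\mathrm P(\mathcal A^c)} .
$$

*Proof.* Let $\mathcal L=\partial_t+\frac12\partial_x^2$, so that $\mathcal Lg=0$. We construct a function $V\le g$ that grows at most linearly and satisfies $\mathcal LV\ge-\gamma$ and $V(0,0)=2\beta$.

*Construction after time $s^2$.* For $t\ge s^2$, let $y=\max\{|x|-(t-s^2)/2,\,0\}$ and set

$$
V(t,x)=g(t,x)-2\gamma(e^y-1-y).
$$

Clearly $V\le g$. Inside the wedge, $V=g\le e^{-s^2/2}$ and $\mathcal LV=0$. Outside it, the growing exponentials cancel:

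$$
V(t,x)=\tfrac12e^{-|x|-t/2}+2\gamma(1+y),\qquad\mathcal LV=-\gamma .
$$

The two pieces and their first derivatives agree on the edges.

*Construction before time $s^2$.* The function $V(s^2,x)=2\gamma(1+|x|+e^{-|x|})$ is twice continuously differentiable in $x$, with bounded first and second derivatives. For $t<s^2$, set

$$
V(t,x)=\mathrm EV(s^2,x+W_{s^2-t})+\gamma(s^2-t).
$$

Again $\mathcal LV=-\gamma$. Since $(g-V)(s^2,x)=2\gamma(e^{|x|}-1-|x|)\ge\gamma x^2$, we have

$$
(g-V)(t,x)\ge\gamma\,\mathrm E(x+W_{s^2-t})^2-\gamma(s^2-t)=\gamma x^2\ge0 .
$$

Using $\mathrm Ee^{-|W_{s^2}|}=2e^{s^2/2}\Phi(-s)$ and (1),

$$
V(0,0)=2\gamma\big(1+s\sqrt{2/\pi}+2e^{s^2/2}\Phi(-s)\big)+\gamma s^2=\beta+\gamma T=2\beta .
$$

*Smoothing.* These formulas show that $V$ is Lipschitz, that $\partial_xV$ is Lipschitz in $x$, and that $0\le V\le C(1+|x|)$. Hence $\mathcal LV\ge-\gamma$ holds in the sense of distributions.

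Average $V(t+t',x+x')$ against a smooth probability density supported in $[0,\nu]\times[-\nu,\nu]$, and multiply by $e^{-\nu}$. Call the result $\tilde V$. Since $g(t+t',x+x')\le e^\nu g(t,x)$ on this support, a small enough $\nu=\nu(\zeta)$ gives

$$
\tilde V\le g,\qquad 0\le\tilde V\le C(1+|x|),\qquad \mathcal L\tilde V\ge-\gamma,\qquad\tilde V(0,0)\ge2\beta-\zeta .
$$

All derivatives of $\tilde V$ of orders one to three are bounded by a constant depending on $\zeta$.

*Summing the increments.* Step $i$ moves the state by $(d_i^2,d_iX_i)$. The conditional expected increment of $\tilde V$ is at least $-(\gamma+\omega)d_i^2$. This follows from Taylor's theorem in case (a) and from Itô's formula in case (b). Summing gives

$$\mathrm E\tilde V(t,x)\ge2\beta-\zeta-(\gamma+\omega)\bar t.$$

Finally, $g\mathbf 1_{\mathcal A}\ge\tilde V-C(1+|x|)\mathbf 1_{\mathcal A^c}$ and $\mathrm Ex^2=\bar t$. The Cauchy–Schwarz inequality completes the proof. ∎

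### EC.3.3. Step III: From the Tradeoff to Risk

Take $H=T$ and $q\in F$. Let $X_{q,i}$ be the standardized residuals acquired from task $q$, and put

$$t_q=h_q^2n_q,\qquad x_q=h_q\sum_{i\le n_q}X_{q,i}.$$

Lemma EC.2 applies to $(t_q,x_q)$ under $\mathrm P_0$. Indeed, there are at most $B/a$ acquisitions, and we take $d_i=h_q$ when acquisition $i$ is from task $q$ and $d_i=0$ otherwise. We have $\omega=o(1)$ uniformly in $q$.

Let $L_q^\pm=d\mathrm P_q^\pm/d\mathrm P_0$. The policy's selection probabilities cancel in this ratio. In the Gaussian case, $L_q^\pm=e^{\pm x_q-t_q/2}$, and we set $\Delta_q=0$.

In the bounded case, $L_q^\pm=\prod_{i\le n_q}(1\pm h_qX_{q,i})$. The inequality $\ln(1+z)\ge z-z^2/2-|z|^3$ for $|z|\le\frac12$ gives $L_q^\pm\ge e^{\pm x_q-t_q/2-\Delta_q}$, where

$$
\Delta_q=\frac{h_q^2}2\Big|\sum_{i\le n_q}(X_{q,i}^2-1)\Big|+K^3h_qt_q .
$$

The sum is a stopped martingale with second moment at most $K^2\,\mathrm E_0n_q$. Hence $\mathrm E_0\Delta_q\le Ch_q(1+\bar t_q)$.

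Let $\mathcal A_q=\mathcal M_q\cap\{\Delta_q\le\zeta\}$. Markov's inequality and (EC.9) give $\sum_{q\in F}p_q\mathrm P_0(\mathcal A_q^c)=o(1)$. By Cauchy–Schwarz and (EC.9),

$$
\sum_{q\in F}p_q\sqrt{(1+\bar t_q)\,\mathrm P_0(\mathcal A_q^c)}=o(1).
$$

Changing measure and applying Lemma EC.2 therefore yields

$$
\bar\beta\ \ge\ e^{-\zeta}\sum_{q\in F}p_q\,\mathrm E_0[g(t_q,x_q)\mathbf 1_{\mathcal A_q}]
\ \ge\ e^{-\zeta}\big(2\beta-\zeta-\gamma T-o(1)\big),
$$

uniformly over the policy and the first $k-1$ draws. By (1), $2\beta-\gamma T=\beta$. Substituting into (EC.8) and letting $\zeta\downarrow0$ gives $R\ge(T\beta-o(1))kD/B=(\kappa-o(1))kD/B$. ∎

## EC.4. Proof of Theorem 3

Use the Gaussian construction of Appendix EC.3.1 with $H=\ln(Q/k)$. It needs no condition on $m$. The perturbation adds a constant to the labels of task $q$, so level-blindness gives $\mathrm E_q^\pm n_q=\mathrm E_0n_q$. The chain rule for relative entropy then gives $\mathrm{KL}(\mathrm P_q^\pm\,\|\,\mathrm P_0)=\bar t_q/2$.

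Apply the Donsker–Varadhan inequality $\mathrm E_{\mathrm P}f\le\mathrm{KL}(\mathrm P\|\mathrm P_0)+\ln\mathrm E_0e^f$ with $f=H\mathbf 1_{\mathcal M_q^c}$:

$$
H\,\mathrm P_q^\pm(\mathcal M_q^c)\le\frac{\bar t_q}2+\ln\Big(1+\frac Qk\,\mathrm P_0(\mathcal M_q^c)\Big).
$$

Averaging with weights $p_q$, and using Jensen's inequality and (EC.9), gives

$$
\sum_{q\in F}p_q\,\mathrm P_q^\pm(\mathcal M_q^c)\le\frac12+\frac{\ln(1+a^{-3}\zeta^{-2})}{H}=\frac12+o(1).
$$

Thus $\bar\beta\ge\frac12-o(1)$. Substitute into (EC.8) and let $\zeta\downarrow0$. ∎

## EC.5. Proof of Corollary 1

For the upper bound, use coordinate measurements. They form a portfolio with $S_q\equiv0$, $Y_q\sim N(\delta_q,1)$, and $w_q=c_q=A_q=1$. Apply Theorem 1(ii) with $D=Q$ and let $\eta\downarrow0$.

For the lower bound, repeat Appendix EC.3 with $\mu_q=0$, $D=Q$, $H=T$, $p_q=1/Q$, and $b_q=h:=\sqrt{TQ/B}$. For coordinate $q$, take $d_i=hv_{i,q}$ and let $X_i$ be the measurement noise under $\mathrm P_0$. The likelihood ratios are exactly $e^{\pm x_q-t_q/2}$, where $t_q=\sum_id_i^2$ and $x_q=\sum_id_iX_i$.

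The budget inequality in (EC.9) still holds, because

$$
\sum_qp_qt_q=\frac{h^2}Q\sum_{i=1}^B\|v_i\|_2^2\le T .
$$

The other two inequalities are unchanged. Lemma EC.2(b) places no restriction on the size of $h$, so the calculation in Appendix EC.3.3 gives the lower bound uniformly in $B$. ∎
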